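# Four Is the Worst Ensemble Size for Top-K Preference Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

Active preference learning often draws a small random pool of comparisons and labels the $K$ on which a reward ensemble disagrees most. A comparison on which the members agree by accident can then be passed over for a long time. We ask whether the randomness of the pool undoes such accidents. In a model with many independent regions of comparisons and persistent Gaussian label perturbations, we determine the prediction error up to constants for every ensemble size $M$, provided each pool discards at least five candidates. The answer is not monotone in $M$. With $d$ regions, one offline label in each, and $n$ online labels, the error has the optimal order $d/n$ for $M=2$, $M=3$, and all $M\ge6$. It has order $(d/n)\log(n/d)$ for $M=5$ and $(d/n)^{3/4}$ for $M=4$. An added Fisher information-gain term of any fixed weight leaves these rates unchanged, whereas its square root restores the optimal rate.

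## 1 Introduction

Preference-based reinforcement learning fits a Bradley–Terry (BT) model to labeled comparisons, and commonly uses a small reward ensemble to choose them (Christiano et al., 2017; Lee et al., 2021). APOLLO (Anonymous, 2027) starts from offline labels, draws $N=32$ random candidates per round, and queries the top $K=4$. Its score adds ensemble disagreement, predictive entropy, and a Fisher information-gain term. Its guarantee depends on how well the queries cover the policy's comparisons, a quantity that its analysis does not evaluate.

Coverage is hard to evaluate because the ensemble persists between rounds. If its members happen to agree on a poorly sampled region, that region loses to other candidates, receives no labels, and keeps its low score. The random pool offers a way out, since a neglected region is queried whenever it meets weak enough competitors. How often this happens depends on the scores of all other regions, which the same rule has shaped.

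We therefore ask: ***For which ensemble sizes does a small random pool rescue the comparisons on which the ensemble agrees by accident?***

One would expect every size above some threshold. We find instead that the rescue fails at two intermediate sizes. Our contributions are:

(i) **Sharp rates for every ensemble size.** Theorem 1 gives matching upper and lower bounds in the limit of many regions. The rule is rate-optimal exactly when $M\notin\{4,5\}$. Adding a fourth member to an ensemble of three raises the labels per region needed for squared error $\epsilon$ from order $\epsilon^{-1}$ to order $\epsilon^{-4/3}$.

(ii) **Offline data.** The bounds are sharp in the number of offline labels, from one per region up to the size of the online budget.

(iii) **The role of the pool.** If every region is a candidate in every round, ensembles of two and three members also become polynomially slow (Proposition 2).

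(iv) **A repair.** Using the square root of the information-gain term gives the optimal rate for every $M$ (Proposition 3).

## 2 Related Work

**Query by committee.** The classical analysis draws a fresh committee for each decision (Seung et al., 1992; Freund et al., 1997), so accidental agreement does not persist. We keep one committee throughout.

**Persistent ensembles.** Our perturbations are those of ensemble sampling (Lu & Van Roy, 2017). The closest guarantee is that of Ash et al. (2022), who use persistent ensembles of size $\Theta(\log(T/\delta))$ as bonuses in multi-armed bandits with horizon $T$. For linear bandits, Janz et al. (2026) use a Brownian representation to show that $O(d\log T)$ members suffice, and they show that $d/2$ can fail. Hwang & Oh (2026) reach $O(d\log d+d\log\log T)$ by refreshing the perturbations. These are regret bounds, and the sufficient sizes grow with the horizon. We study prediction error and obtain its order at each fixed size. We know of no earlier result in which one additional member worsens the convergence exponent.

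**Sequential stopping.** Dong & Glynn (2019) stop a single simulation when a variance proxy that is not consistent falls below a given threshold. Our hitting time $\tau(\ell)$ is of this kind, and we claim no novelty for its Brownian description. Here no threshold is given, and the main issue is whether competition between regions creates one.

**Probabilistic tools.** We use classical random-walk hitting estimates (Dvoretzky & Erdős, 1951) and the interaction-tree construction of mean-field limits (Graham & Méléard, 1997). Our lower bound adapts the level-set iteration of De Giorgi (1957), guided by finite propagation speed in the porous medium equation (Vázquez, 2007).

## 3 Background

**Regions and labels.** The comparison space consists of $d$ regions, equally likely under the online comparison distribution $\rho_{\rm on}$. Region $i$ has its own BT logit, and its labels are independent $\mathrm{Bern}(p_i)$ variables with $0<p_i<1$. Each region starts with $j_0$ offline labels.

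**Problem setting.** Each online round draws $N$ candidates independently from $\rho_{\rm on}$ and labels the $K<N$ with the highest scores. There are $\lfloor md/K\rfloor$ rounds, so $m$ is the online budget per region. We assume $1\le j_0\le m$. Let $n_i$ be the final label count of region $i$. The BT maximum-likelihood estimate $\hat p_i$ is the mean of these labels.

**Error and coverage.** For all rules below, the counts are independent of the label values and identically distributed. Hence

$$
\mathbb E\,\frac1d\sum_i(\hat p_i-p_i)^2=\bar v\,\mathbb E\frac1{n_1},\qquad \bar v=\frac1d\sum_i p_i(1-p_i).
$$

We study the *mean coverage ratio*

$$
\bar C=\lim_{d\to\infty}(j_0+m)\,\mathbb E\frac1{n_1}.
$$

It averages the ratio of $\rho_{\rm on}$ to the empirical training distribution. It is also the factor by which the error exceeds that of an equal allocation. Jensen's inequality gives $\bar C\ge1$.

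## 4 The Preference-Query Rule

**Ensemble disagreement.** Each label $y$, offline or online, is assigned an independent vector $\xi\sim\mathcal N(0,\mathrm{Id}_M)$ that is never redrawn. Member $l$ uses the target $y+\sigma\xi_l$, where $\sigma>0$. Its prediction in a region is the mean of its targets there. This is the value prescribed by the BT likelihood equation, and we do not clip it to $[0,1]$.

In a region with $j$ labels, the standard deviation of the $M$ predictions is $\sigma|S_j|/(\sqrt M\,j)$. Here $S_j$ is the sum of the region's perturbations, projected orthogonally to $(1,\dots,1)$. It is a standard Gaussian random walk in dimension

$$
k=M-1.
$$

**Information gain.** APOLLO's term is $\bar p(1-\bar p)\,g^\top\Lambda^{-1}g$, where $g$ is the logit gradient and $\Lambda$ is the accumulated information matrix. We hold the Fisher weight $\bar p(1-\bar p)$ fixed within each region and initialize $\Lambda$ with the offline information. The term then equals $1/j$.

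**Query selection.** Up to a common positive factor, disagreement plus weighted information gain is

$$
X_j=\frac{|S_j|+\gamma}{j},\qquad\gamma\ge0. \tag{1}
$$

Each round labels the top $K$ candidates under this score. The case $\gamma=0$ is pure disagreement sampling.

## 5 Theoretical Analysis

**Setup.** Put $b=N/K$ and

$$
h(q)=b\,\Pr\big(\mathrm{Bin}(N-1,q)\ge N-K\big).
$$

Given distribution functions $(F_t)_{t\ge0}$, let $R_t(x)=h(F_t(x))$. Take a unit-intensity Poisson process of *marks* in $[0,\infty)\times[0,b]$, independent of $S$. Define a count $J_t$ with $J_0=j_0$. It increases by one at each mark whose height is at most $R_t(X_{J_{t-}})$.

**Proposition 1 (Many-region limit).** *There are continuous distribution functions $F_t$ for which this process satisfies $F_t(x)=\Pr(X_{J_t}\le x)$ and $n_1$ converges in distribution to $J_m$ as $d\to\infty$. In particular, $\bar C=(j_0+m)\,\mathbb E[1/J_m]$.*

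**Theorem 1 (Coverage at every ensemble size).** *Fix $M\ge2$, $\gamma\ge0$, and $N,K$ with $N-K\ge5$. Uniformly over $1\le j_0\le m$,*

$$
\bar C\asymp
\begin{cases}
1,&M=2,3,\\
\min\{m^{1/4},\,(m/j_0)^{1/2}\},&M=4,\\
1+\log(m/j_0),&M=5,\\
1,&M\ge6.
\end{cases}
$$

*The implied constants depend only on $M,N,K,\gamma$. The upper bounds hold for all $N>K$, and the lower bound for $M=5$ needs only $N-K\ge3$.*

**What Theorem 1 says.** With $j_0=1$, the error divided by $\bar v$ has order $m^{-3/4}$ for four members, $m^{-1}\log m$ for five, and $m^{-1}$ otherwise. Up to $\sqrt m$ offline labels per region leave these orders unchanged. Changing the final estimator cannot remove the loss: under independent uniform priors on the $p_i$, the Bayes risk is $\mathbb E[1/(6(n_1+2))]$. APOLLO's pool satisfies the hypothesis, and its choice $M=8$ lies in the favorable range.

**Why four and five?** The following is intuition for the proofs in Appendix A. A region is neglected when its walk returns close to the origin while its count is small. For $k\le2$ the walk is recurrent, so well-sampled regions also come close to the origin. At the same position they have lower scores, and they supply the weak competitors that a neglected region needs.

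For $k\ge3$ this supply fails, and scores below a constant multiple of $m^{-1/2}$ are almost never queried. For $\max\{j_0,\sqrt m\}\lesssim T\le m$, a fraction of order $(T/m)^{k/2-1}$ of the regions falls into this range by count $T$. Each such region contributes error at least of order $1/T$. Small counts dominate the total when $k=3$, all scales contribute equally when $k=4$, and counts near $m$ dominate when $k\ge5$.

**Comparison with random querying.** Random querying has $J_m=j_0+\mathrm{Poisson}(m)$, so $\bar C\le2$. For $M=4$ and $M=5$, the active rule is therefore worse by an unbounded factor. This compares actual errors.

The next result shows that the smallest ensembles owe their rate to the pool.

**Proposition 2 (Exhaustive pools).** *Let $M\in\{2,3\}$, $\gamma=0$, and $j_0=1$. If each round labels the highest-scoring of all $d$ regions, then after $\lfloor md\rfloor$ rounds*

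$$
\liminf_{d\to\infty}(1+m)\,\mathbb E[1/n_1]\ge c\,m^{1/3}
$$

*for an absolute constant $c>0$.*

The information-gain term has size $1/j$, while typical disagreement has size $1/\sqrt j$. Putting them on the same scale removes the exceptional sizes.

**Proposition 3 (Square-root information gain).** *Replace (1) by $X_j=|S_j|/j+\gamma/\sqrt j$ with $\gamma>0$. For all $M\ge2$, $N>K$, and $1\le j_0\le m$,*

$$
\bar C\le4+4\gamma^{-2}\,\mathbb E(|S_1|+\gamma)^2.
$$

## 6 Conclusion

We determined how well top-$K$ disagreement querying covers many independent regions when the ensemble is trained on its own queries. A small random pool corrects accidental agreement for ensembles of two or three members. With six or more, such agreement is too rare to affect the rate. Ensembles of four and five fall between these mechanisms and lose a polynomial and a logarithmic factor, respectively.

## 7 Limitations

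Our regions share no parameters, the candidate distribution is fixed and uniform, and $d\to\infty$ is taken at each fixed $m$. The score omits APOLLO's entropy term and fixes its Fisher weights. Diversity comes from Gaussian perturbations, whereas APOLLO uses different initializations and data orders. We do not settle $M=4$ with $N-K\le4$ or $M=5$ with $N-K\le2$. The constants may be large, and we make no claim about neural ensembles at practical budgets.

# Appendix

## A Missing Proofs

Write

$$
a=N-K,\qquad r=a+1,\qquad \nu=k/2-1,\qquad j_1=\max\{j_0,\sqrt m\},
$$

and let $\tau(\ell)=\min\{j\ge j_0:X_j\le\ell\}$. Positive constants $c,C$ depend only on $M,N,K,\gamma$ and may change between lines. The function $h$ is nondecreasing, has integral one on $[0,1]$, and satisfies

$$
q^a\le h(q)\le Hq^a,\qquad H=b\binom{N-1}{a}.
$$

Put $G(q)=\int_0^qh$, so that $q^r/r\le G(q)\le qh(q)$. We repeatedly use the identity

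$$
\mathbb E[1/Y]=\int_0^\infty\Pr(Y\le T)\,T^{-2}\,dT\qquad(Y>0). \tag{2}
$$

### A.1 Proof of Proposition 1

*Step 1 (Poisson time).* Let rounds occur at rate $d/K$. The number of rounds by time $m$ differs from $\lfloor md/K\rfloor$ by $O(\sqrt d)$ in expectation. Region 1 appears in a round with probability at most $N/d$. This change therefore alters its final count with probability $o(1)$.

*Step 2 (backward exploration).* Reveal the pools containing region 1 before time $m$. For each competitor in such a pool, reveal its earlier pools, and continue. These pools and the walks of their regions determine the count of region 1.

The exploration is dominated by a branching process in which each individual produces $N-1$ others at rate $b$. Its expected size is at most $e^{b(N-1)m}$, independently of $d$. Thus, with probability $1-o(1)$, no region is encountered twice. The rate of pools containing a given region tends to $b$. The exploration consequently converges in total variation to the almost surely finite tree with rate $b$ and independent walks at its vertices.

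*Step 3 (the root).* Let $F_t$ be the distribution function of the root's score at time $t$ in this tree. It is continuous because no $X_j$ has an atom. The $N-1$ competitors met at time $t$ have independent scores with law $F_t$, independently of the root's past. A root with score $x$ is selected when at least $N-K$ of them score lower, which has probability $h(F_t(x))/b$. This is the process of Section 5. Since $1/n_1\le1$, its expectation converges as well. □

### A.2 Preliminaries

**Lemma 1 (Label flow).**

*(a) The expected number of online labels received by time $m$ at scores at most $x$ is $\int_0^mG(F_t(x))\,dt$. The expected total is $m$.*

*(b) For $s<t$ and an integer $L\ge1$,*

$$
\Pr(J_t-J_s<L)\le2\big(L/(t-s)\big)^{1/r}.
$$

*Proof.* At time $v$, the variable $V_v=F_v(X_{J_v})$ is uniform on $[0,1]$, and labels arrive at rate $h(V_v)$. This gives (a).

Let $Q$ be the probability in (b). For $v\in[s,t]$, the event $\{J_v-J_s<L\}$ has probability at least $Q$. Since $h$ is nondecreasing,

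$$
L\ge\mathbb E\min\{J_t-J_s,L\}=\int_s^t\mathbb E\big[h(V_v)\mathbf 1\{J_v-J_s<L\}\big]\,dv\ge(t-s)\,Q^r/r.
$$

Now use $r^{1/r}\le2$. □

**Lemma 2 (Random-walk estimates).**

*(a) Let $I\ge1$ be an integer, $|z|\le\sqrt I$, and $0<\varrho\le\sqrt I$. The probability that $|S_j-z|\le\varrho$ for some $j\in(I,2I]$ is at least*

$$
\begin{cases}
c,&k=1,\ \varrho\ge I^{-1/2},\\
c/\log(2I/\varrho^2),&k=2,\ \varrho\ge1,\\
c\,(\varrho^2/I)^\nu,&k\ge3,\ \varrho\ge1.
\end{cases}
$$

*(b) For $T\ge1$, the probability that $|S_j|\le\ell j$ for some $1\le j\le T$ is at most $C\ell^kT^{1+k/2}$. For $k\ge3$ it is also at most $C(\ell^2T)^\nu$.*

*(c) For an integer $L\ge1$ and reals $T\ge L$, $q\ge2$, $\delta>0$,*

$$
\Pr\big(X_i-X_j\ge\delta\text{ for some }T\le i<j\le i+L\big)\le C_q\,\frac TL\Big(\frac{\sqrt L}{\delta T}\Big)^q.
$$

*Proof.* (a) Let $Z$ count the visits. The Gaussian density gives $\mathbb EZ\ge cI(\varrho/\sqrt I)^k$. Independent increments give

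$$
\mathbb EZ^2\le\mathbb EZ\,\Big(1+C\sum_{i=1}^I\min\{1,\varrho^ki^{-k/2}\}\Big).
$$

In the three cases, the bracket is at most $C\varrho\sqrt I$, $C\varrho^2\log(2I/\varrho^2)$, and $C\varrho^2$. Apply $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.

(b) For the first bound, sum $\Pr(|S_j|\le\ell j)\le C(\ell\sqrt j)^k$. For the second, comparing covariances shows that $(S_j/j)_j$ has the law of $(B_{1/j})_j$, where $B$ is standard Brownian motion in $\mathbb R^k$. From $y$, it hits the ball of radius $\ell$ about the origin with probability at most $(\ell/|y|)^{k-2}$. Average over $y=B_{1/T}$, using $\mathbb E|B_1|^{2-k}<\infty$.

(c) Put $T_v=T+vL$ for integers $v\ge0$. If $i\in[T_v,T_{v+1})$ and $i<j\le i+L$, then

$$
X_i-X_j\le|B_{1/i}-B_{1/j}|+\gamma\sqrt L/T_v.
$$

Both Brownian times lie in a fixed interval of length at most $2L/T_v^2$. By Doob's inequality, the maximum of the right side over these pairs has $q$-th moment at most $C_q(\sqrt L/T_v)^q$. Apply Markov's inequality and $\sum_vT_v^{-q}\le2(T/L)T^{-q}$. □

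### A.3 Proof of Theorem 1: Upper Bounds for $M\ge4$

*Step 1 (reduction to a hitting time).* Let $A=\mathbb E(|S_1|+\gamma)^2$ and $\ell^2=2A/m$. Since $X_j\le(|S_j|/\sqrt j+\gamma)/\sqrt j$,

$$
\sum_{j\ge1}\Pr(X_j>\ell)\le A/\ell^2=m/2.
$$

Thus at most $m/2$ labels are received at scores above $\ell$, in expectation. Lemma 1(a) and $G\le h$ give $\int_0^mR_t(\ell)\,dt\ge m/2$.

Let $\Pi$ count the marks below the curve $R_t(\ell)$ up to time $m$. It is Poisson with mean at least $m/2$. Every such mark is accepted until the count reaches $\tau(\ell)$, so $J_m\ge\min\{\tau(\ell),1+\Pi\}$. Therefore

$$
\mathbb E[1/J_m]\le2/m+\mathbb E[1/\tau(\ell)]. \tag{3}
$$

*Step 2 (integration).* Apply (2) to $\tau(\ell)\ge j_0$, splitting the integral at $j_1$ and $m$.

- The range $[j_0,j_1]$ contributes only if $j_1=\sqrt m$. It then gives at most $Cm^{-k/4}$, by the first bound of Lemma 2(b).
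- The range $[m,\infty)$ gives at most $1/m$.
- By the second bound of Lemma 2(b), the middle range gives at most

$$
C\int_{j_1}^m(T/m)^\nu\,T^{-2}\,dT\le\frac Cm
\begin{cases}
(m/j_1)^{1/2},&k=3,\\
\log(m/j_1),&k=4,\\
1,&k\ge5.
\end{cases}
$$

These are the claimed bounds, because $(m/j_1)^{1/2}=\min\{m^{1/4},(m/j_0)^{1/2}\}$ and $\frac12\log(m/j_0)\le\log(m/j_1)\le\log(m/j_0)$. □

### A.4 Proof of Theorem 1: Lower Bounds

For $M\notin\{4,5\}$ the lower bound is $\bar C\ge1$. Let $k\in\{3,4\}$. The hypothesis on $N-K$ says that $a\nu>2$.

**Lemma 3 (Low scores are rarely queried).** *There is a constant $x\in(0,1]$ such that $\ell=x/(2\sqrt m)$ satisfies*

$$
\int_0^mR_t(\ell)\,dt\le Hj_1^2/m.
$$

*Proof.* Let $Q(\ell)=\Pr(\tau(\ell)\le J_m)$. This is nondecreasing in $\ell$ and bounds $F_t(\ell)$ for all $t\le m$. Choose $\eta>0$ and then $q\ge2$ so that

$$
\theta:=\frac{a-\eta}2-\frac{1+\eta}\nu>0,\qquad\theta q\ge a+1+\eta.
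$$

Put $\ell_0=x/\sqrt m$ and $\epsilon_*=(j_1/m)^{2/(a-\eta)}$. The constants in this proof do not depend on $x$.

*Step 1 (initial bound).* The total number $\Pi$ of marks by time $m$ has mean $bm$ and is independent of $S$. Also $J_m\le j_0+\Pi$. By Lemma 2(b), $j_0\le m$, and $\nu\le1$,

$$
Q(\ell_0)\le C\,\mathbb E\big(\ell_0^2(j_0+\Pi)\big)^\nu\le Cx^{2\nu}.
$$

*Step 2 (lowering the level).* Suppose $0<\delta\ell_0<\ell\le\ell_0$ and $\max\{Q(\ell),\epsilon_*\}\le\epsilon\le1$. We claim that

$$
Q(\ell-\delta\ell_0)\le C_1\delta^{-q}\epsilon^{1+\eta}. \tag{4}
$$

Set

$$
L=\lceil m\epsilon^{a-\eta}\rceil,\qquad T=2m\epsilon^{(1+\eta)/\nu}/x^2.
$$

Since $m\epsilon^{a-\eta}\ge j_1^2/m\ge1$, we have $L\le2m\epsilon^{a-\eta}$. Since $\theta>0$, we have $T\ge2m\epsilon^{(a-\eta)/2}\ge\max\{L,j_1\}$.

Suppose $j=\tau(\ell-\delta\ell_0)\le J_m$. There are three cases.

1. *$j\le2T$.* By Lemma 2(b), this has probability at most $C(\ell_0^2T)^\nu\le C\epsilon^{1+\eta}$.

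2. *$j>2T$ and $X_{j-L},\dots,X_{j-1}\le\ell$.* These counts exceed $j_0$, so at least $L$ online labels were received at scores at most $\ell$. By Lemma 1(a) and Markov's inequality, this has probability at most $Hm\epsilon^{a+1}/L\le H\epsilon^{1+\eta}$.

3. *$j>2T$ and one of those $L$ scores exceeds $\ell$.* The score then drops by at least $\delta\ell_0$ within $L$ steps, starting from a count at least $T$. We have $T/L\le2x^{-2}\epsilon^{-a}$ and $\sqrt L/(\ell_0T)\le x\epsilon^\theta$. Lemma 2(c) bounds the probability by $C\delta^{-q}x^{q-2}\epsilon^{\theta q-a}\le C\delta^{-q}\epsilon^{1+\eta}$.

Adding the three bounds proves (4).

*Step 3 (iteration).* Choose $\epsilon_0\in(0,1]$ with $C_14^q\epsilon_0^\eta\le2^{-q/\eta}$. By Step 1, we can fix $x$ so that $Q(\ell_0)\le\epsilon_0$. Put

$$
\ell_n=\tfrac12\ell_0(1+2^{-n}),\qquad\epsilon_n=\epsilon_0\,2^{-nq/\eta}.
$$

If $Q(\ell_n)\le\epsilon_n$ and $\epsilon_n\ge\epsilon_*$, then (4) with $\delta=2^{-n-2}$ gives

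$$
Q(\ell_{n+1})\le C_14^q\epsilon_0^\eta\,\epsilon_n\le\epsilon_{n+1}.
$$

At the first $n$ with $\epsilon_n<\epsilon_*$ we obtain $Q(\ell_0/2)\le Q(\ell_n)\le\epsilon_*$. Hence $R_t(\ell_0/2)\le H\epsilon_*^a\le H(j_1/m)^2$ for $t\le m$. □

*Proof of the lower bounds.* Take $x$ and $\ell$ from Lemma 3, and a large constant $D$. For an integer $I\in[Dj_1,m]$, put $\varrho=\ell I/4$ and $L=\lfloor\varrho^2/k\rfloor$. For large $D$ we have $1+\gamma\le\varrho\le\sqrt I$, and so $L\le I$.

By Lemma 2(a), with probability at least $c(I/m)^\nu$ there is a first $j\in(I,2I]$ with $|S_j|\le\varrho$. Given this, Doob's inequality shows that the next $L$ positions stay within $2\varrho$ of $S_j$ with probability at least $3/4$. On this event, $X_j,\dots,X_{j+L}\le4\varrho/I=\ell$.

To pass these counts by time $m$, the region needs at least $L+1>\varrho^2/k$ marks below the curve $R_t(\ell)$. The number of such marks is independent of $S$. By Lemma 3 and Markov's inequality, it is that large with probability at most

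$$
\frac{kHj_1^2}{m\varrho^2}\le\frac{64kH}{x^2D^2}\le\frac12.
$$

Thus $\Pr(J_m\le3I)\ge c(I/m)^\nu$. Taking $I=\lfloor T/3\rfloor$ gives

$$
\Pr(J_m\le T)\ge c\,(T/m)^\nu\qquad(6Dj_1\le T\le m).
$$

If $m\ge12Dj_1$, integration in (2) yields $\bar C\ge c(m/j_1)^{1/2}$ for $k=3$ and $\bar C\ge c(1+\log(m/j_1))$ for $k=4$. Otherwise these bounds follow from $\bar C\ge1$. □

### A.5 Proof of Theorem 1: Upper Bounds for $M\in\{2,3\}$

The rates $R_t$ are deterministic, so the state $(J_t,S_{J_t})$ is a time-inhomogeneous Markov jump process. Keeping these rates, we may start it from any time, count, and position.

**Lemma 4 (Comparison).** *Start two processes at the same position, at times $t\le t'$ and with counts $j\le j'$. They can be coupled so that the first has always received at least as many new labels as the second.*

*Proof.* Use the same marks and the same sequence of walk increments. Whenever they have received equally many labels, their positions agree. By (1), the first then has at least the score of the second, so it accepts every mark that the second accepts. □

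We use Lemma 4 to compare a poorly sampled region with a well-sampled one that visits the same place later. We prove

$$
\Pr(J_m\le um)\le Cu^{4/3}\qquad(0<u\le1). \tag{5}
$$

By (2), this gives $\mathbb E[1/J_m]\le C/m$, as required.

It suffices to treat $u$ below a small constant with $j_*=um$ an integer at least $j_0$. Define

$$
W=u^{-1/(80r)}\ge2,\qquad t_i=mu^{1/10}W^i\quad(0\le i\le8r),
$$

$$
L=\lceil mu^{3r}\rceil,\qquad\varrho_0=t_0^{1/2-1/k},\qquad\kappa=u^{1/(2r)}.
$$

Then $t_{8r}=m$, $j_*/t_0=u^{9/10}$, and $1\le L\le j_*\le t_0$.

*Step 1 (visits by well-sampled regions).* Fix $t\in\{t_0,\dots,t_{8r-1}\}$ and put $I=\lceil3bt\rceil$. Let $\mathcal B$ be a closed ball of radius $\sqrt L$ whose center has norm at most $\sqrt{t_0}$. When $L=1$, we also allow the ball of radius $\varrho_0$ about the origin.

Say that the original process *arrives* if, at some time in $[t,Wt/2]$, its count exceeds $I$ and its position lies in $\mathcal B$. The first such time is a stopping time.

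Since $I/L\le4bu^{-3r}$, Lemma 2(a) shows that $S$ visits $\mathcal B$ at an index in $(I,2I]$ with probability at least $\pi_0=c/\log(1/u)$. Independently, with probability at least $1/2$, there are at most $2bt$ marks by time $t$, and then $J_t\le j_0+2bt\le I$. By Lemma 1(b), for small $u$,

$$
\Pr(J_{Wt/2}<2I)\le2(16b/W)^{1/r}\le\pi_0/4.
$$

The process therefore arrives with probability at least $\pi_0/4$.

Call it *slow* if $J_{Wt}-J_{Wt/2}<3j_*$. By Lemma 1(b), this has probability at most $2(3u^{9/10})^{1/r}$. Hence, for small $u$,

$$
\Pr(\text{slow}\mid\text{arrives})\le\kappa/4. \tag{6}
$$

*Step 2 (good states).* Call a state $(j,z)$ *good* if $j\le j_*$ and $\varrho_0j/t_0<|z|\le\sqrt{t_0}$. Apply Lemma 2(b) with $\ell=\varrho_0/t_0$, and Doob's inequality with fourth moments. The probability that $(j,S_j)$ is not good for some $1\le j\le j_*$ is at most

$$
C(j_*/t_0)^{1+k/2}+C(j_*/t_0)^2\le Cu^{4/3}. \tag{7}
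$$

*Step 3 (the first label when $L=1$).* Put $\ell_*=(\varrho_0+\gamma)/t_0$ and $\Gamma=\int_t^{Wt}R_s(\ell_*)\,ds$. Apply Step 1 to the ball of radius $\varrho_0$. On arrival the score is at most $\ell_*$. With conditional probability at least $e^{-\Gamma}$, no further label comes by time $Wt$, and the process is slow. Thus $e^{-\Gamma}\le\kappa$ by (6).

Every good state has score at least $\ell_*$. A process in a good state at time $t$ therefore receives no label in $(t,Wt]$ with probability at most $\kappa$.

*Step 4 (subsequent labels).* Let $f_t(y)$ be the probability that a process started at time $t$ from $(j_*,y)$ receives fewer than $j_*$ labels by time $Wt$. Let $\zeta\sim\mathcal N(0,\mathrm{Id}_k)$. We claim that

$$
\mathbb Ef_t(z+\sqrt L\,\zeta)\le\kappa\qquad(|z|\le\sqrt{t_0}). \tag{8}
$$

Apply Step 1 to the ball of radius $\sqrt L$ about $z$, and condition on the history up to arrival at a state $(j',z')$. The position $Y=S_{j'+2L}$ has law $\mathcal N(z',2L\,\mathrm{Id}_k)$. For every $y$ we have $|y-z'|^2\le2|y-z|^2+2L$. The density of $Y$ is therefore at least $2^{-k/2}e^{-1/2}\ge1/4$ times that of $z+\sqrt L\,\zeta$.

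Consider the event that fewer than $2L+j_*$ labels come between arrival and time $Wt$. It implies slowness. It is certain if count $j'+2L$ is not reached by time $Wt$. If that count is reached, this happens after time $t$, and $j'+2L\ge j_*$. The strong Markov property and Lemma 4 then give the event conditional probability at least $f_t(Y)$. Consequently,

$$
\Pr(\text{slow}\mid\text{arrives})\ge\tfrac14\,\mathbb Ef_t(z+\sqrt L\,\zeta),
$$

and (8) follows from (6).

*Step 5 (repetition).* For $0\le i<4r$, write $s=t_{2i}$ and $t=t_{2i+1}$. Let $D_i$ be the event that:

- the state at time $s$ is good;
- $J_{Wt}\le j_*$;
- if $L\ge2$, then $J_t-J_s\ge L$.

Condition on the history up to time $s$, with good state $(j,z)$. The walk's position after $L$ more steps has the law of $z+\sqrt L\,\zeta$. Suppose these $L$ labels come by time $t$ and leave the process at $y$. If $j+L>j_*$, then $D_i$ fails. Otherwise Lemma 4 bounds the conditional probability of $J_{Wt}\le j_*$ by $f_t(y)$.

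By (8), this case contributes at most $\kappa$. When $L=1$, Step 3 on $(s,t]$ bounds the remaining case by $\kappa$. Each $D_i$ thus has conditional probability at most $2\kappa$ and is determined by time $t_{2i+2}$. Hence

$$
\Pr\Big(\bigcap_iD_i\Big)\le(2\kappa)^{4r}\le Cu^2.
$$

If $L\ge2$, then $L\le2mu^{3r}$, and Lemma 1(b) gives, for each $i$,

$$
\Pr(J_{t_{2i+1}}-J_{t_{2i}}<L)\le2(L/t_0)^{1/r}\le Cu^2. \tag{9}
$$

On $\{J_m\le j_*\}$, either the event in (7) occurs, or $L\ge2$ and one of the $4r$ events in (9) occurs, or every $D_i$ occurs. This proves (5) and completes the proof of Theorem 1. □

### A.6 Proof of Proposition 2

We may assume that $m$ is large. Let $\tau_i$ be the value of $\tau(\ell)$ for region $i$. A region at count $\tau_i$ is never selected while another region $i'$ has count below $\tau_{i'}$. Thus $n_i\le\tau_i$ for all $i$ whenever $\sum_i(\tau_i-1)\ge md$. By the law of large numbers,

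$$
\mathbb E\tau(\ell)>m+1\quad\Longrightarrow\quad\liminf_{d\to\infty}\mathbb E[1/n_1]\ge\mathbb E[1/\tau(\ell)].
$$

The Brownian representation in Lemma 2 gives

$$
\mathbb E\tau(\ell)\ge\ell^{-2}\Pr\big(|B_s|>\ell\text{ for all }s\in[\ell^2,1]\big).
$$

Let $\ell$ be small. With constant probability, $|B_{\ell^2}|\ge2\ell$. From there, $|B|$ reaches $[1,\infty)$ before $\ell$ with probability at least $\ell$ when $k=1$, and at least $\log2/\log(1/\ell)$ when $k=2$. It then stays above $1/2$ for unit time with constant probability.

For $k=1$, this gives $\mathbb E\tau(\ell)\ge c/\ell$, so we may take $\ell=c'/m$ for a small constant $c'$. Lemma 2(a), with $I=\lceil\ell^{-2/3}\rceil$ and $\varrho=\ell I$, gives $\mathbb E[1/\tau(\ell)]\ge cm^{-2/3}$.

For $k=2$, it gives $\mathbb E\tau(\ell)\ge c\ell^{-2}/\log(1/\ell)$, so we may take $\ell=c'(m\log m)^{-1/2}$. Lemma 2(a), with $I=\lceil1/\ell\rceil$ and $\varrho=1$, gives

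$$
\mathbb E[1/\tau(\ell)]\ge c\,m^{-1/2}(\log m)^{-3/2}\ge c\,m^{-2/3}.\qquad\square
$$

### A.7 Proof of Proposition 3

Proposition 1 and Lemma 1 hold for the modified score with the same proofs. The derivation of (3) uses only these and the inequality $X_j\le(|S_j|/\sqrt j+\gamma)/\sqrt j$, which still holds. Now $X_j\ge\gamma/\sqrt j$, so $\tau(\ell)\ge\gamma^2/\ell^2$. With $\ell^2=2A/m$, inequality (3) gives

$$
\mathbb E[1/J_m]\le\frac2m+\frac{2A}{\gamma^2m}.
$$

Multiplying by $j_0+m\le2m$ proves the claim. □
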